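# A Short Proof That Nonlinear Complementarity Functions Are Not Pseudoconvex

Claude

*Autonomous unpublished manuscript*

**Abstract** Miri and Effati proved that no nonlinear complementarity function is pseudoconvex, in the usual differentiable sense. We give a simpler proof, which consists of one chain of two inequalities and needs neither a case distinction nor any theorem on generalized convexity. It invokes pseudoconvexity at two points of the plane, once at each. We also show that pseudoconvexity at a single point, wherever that point lies, does not give a contradiction.

**Keywords** NCP function · Pseudoconvex function · Fischer–Burmeister function

**Mathematics Subject Classification** 90C33 · 26B25

## 1 Introduction

Nonlinear complementarity functions (NCP functions) go back to Mangasarian [1], who used them to turn complementarity problems into systems of equations. Galántai [2] collects many examples and constructions. Miri and Effati [3, Theorem 3.1] proved that none of these functions is pseudoconvex, and deduced that none is both convex and differentiable. Huang, Chen and Martínez-Legaz [4] extended the latter conclusion to the generalized complementarity problem.

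The proof in [3] first shows that the gradient vanishes at the origin. It then separates two cases according to the sign of the function at a point $(c,c)$ with $c>0$. In the positive case, it obtains incompatible inequalities from the two zeros $(2c,0)$ and $(0,2c)$.

We keep the observation about the origin, which is Lemma 3.1 of [3] and is reproved below. The simplification is to let the gradient select the zero. A line through $(1,1)$ orthogonal to the gradient at that point must meet the zero set. Comparing the value at $(1,1)$ with the values at this zero and at the origin finishes the proof. The original argument is already short, so the saving is modest in absolute terms, but we know of no earlier proof that uses this choice.

Section 2 fixes the definitions. Section 3 contains the proof and compares it with earlier arguments. Section 4 shows that the number of points at which it uses pseudoconvexity cannot be reduced, and Sect. 5 concludes.

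## 2 Preliminaries

Only two notions are needed.

**Definition 2.1** An *NCP function* is a function $\varphi:\mathbb{R}^2\to\mathbb{R}$ such that

$$\varphi(a,b)=0\quad\Longleftrightarrow\quad a\geqslant0,\quad b\geqslant0,\quad ab=0. \tag{1}$$

Thus the zero set $Z$ of $\varphi$ is the union of the two nonnegative half-axes. It is the boundary of the open quadrant $Q=\{(a,b):a>0,\ b>0\}$.

**Definition 2.2** ([5]) A differentiable function $f:\mathbb{R}^n\to\mathbb{R}$ is *pseudoconvex at* $\mathbf y$ if, for all $\mathbf x\in\mathbb{R}^n$,

$$\nabla f(\mathbf y)^T(\mathbf x-\mathbf y)\geqslant0\quad\Longrightarrow\quad f(\mathbf y)\leqslant f(\mathbf x). \tag{2}$$

It is *pseudoconvex* if this holds at every $\mathbf y$.

**Remark 2.1** Implication (2) is the contrapositive of the one in [3, Definition 3.1], so the two definitions of a pseudoconvex function agree.

## 3 No NCP Function Is Pseudoconvex

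We prove the theorem directly from these definitions.

**Theorem 3.1** (Miri and Effati [3]) *No NCP function is pseudoconvex.*

*Proof* Suppose that $\varphi$ is a pseudoconvex NCP function, and put $\mathbf e=(1,1)^T$. A line through $\mathbf e$ orthogonal to $\nabla\varphi(\mathbf e)$ must leave the quadrant, so it meets $Z$ at a point $\mathbf z$. Also $\nabla\varphi(\mathbf 0)=\mathbf 0$, because $\varphi$ vanishes on both nonnegative half-axes. Thus $\nabla\varphi(\mathbf 0)^T\mathbf e=\nabla\varphi(\mathbf e)^T(\mathbf z-\mathbf e)=0$, and (2) gives

$$0=\varphi(\mathbf 0)\leqslant\varphi(\mathbf e)\leqslant\varphi(\mathbf z)=0.$$

Hence $\varphi(1,1)=0$, contrary to (1). □

**Remark 3.1** Both observations can be checked in coordinates. Take any nonzero vector orthogonal to $\nabla\varphi(\mathbf e)$; one exists whether or not this gradient vanishes. Divide it by an entry of largest absolute value, and call the result $\mathbf d$. Then $\mathbf z=\mathbf e-\mathbf d$ has one entry equal to $0$ and the other in $[0,2]$, so $\mathbf z\in Z$. At the origin, the partial derivatives are the limits as $t\to0^+$ of $\varphi(t,0)/t$ and $\varphi(0,t)/t$, and both quotients are identically zero.

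The consequence drawn in [3] follows in the same way as there.

**Corollary 3.1** *No NCP function is both convex and differentiable.*

*Proof* A differentiable convex function satisfies $f(\mathbf x)-f(\mathbf y)\geqslant\nabla f(\mathbf y)^T(\mathbf x-\mathbf y)$, which implies (2). Now apply Theorem 3.1. □

**Remark 3.2** We know of two other proofs of Theorem 3.1. Both also use $\nabla\varphi(\mathbf 0)=\mathbf 0$, so the difference lies in the remaining steps.

1. The proof in [3] has two cases, applies pseudoconvexity three times, and reaches two separate contradictions. Reading it contrapositively saves one application, but one must then decide by a sign test which of the two fixed zeros to use. The proof above examines no signs, since the inner product in (2) is exactly zero in both applications.

2. Alternatively, one can note that the origin is a global minimizer, so that $Z$ is the set of minimizers. Pseudoconvex functions have convex sublevel sets [5], whereas $Z$ is not convex. We recall [4] as reasoning along these lines for convex functions, but have not checked this against its full text. For pseudoconvex functions, this argument leaves part of the work to the theorem on sublevel sets. A usual proof of that theorem takes a maximum on a segment, applies Fermat's rule there, and then uses (2). The proof above needs neither that theorem nor any extremum or mean value argument.

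## 4 Pseudoconvexity of NCP Functions at Prescribed Points

The proof of Theorem 3.1 uses (2) at one point of $Z$ and at one point of $Q$. We now show that a point of each kind is necessary. This section is not needed for Theorem 3.1. The examples are powers of the Fischer–Burmeister function [6],

$$\psi(a,b)=\sqrt{a^2+b^2}-(a+b).$$

**Lemma 4.1** *The functions $\psi^2$ and $\psi^3$ are differentiable NCP functions. The first is pseudoconvex at every point outside $Q$, and the second is pseudoconvex at every point outside $Z$.*

*Proof* If $a+b>0$, then $\psi(a,b)$ has the sign of $a^2+b^2-(a+b)^2=-2ab$. If $a+b\leqslant0$, then $\psi(a,b)>0$ except at the origin. So $\psi$ is negative on $Q$, zero on $Z$, and positive elsewhere. In particular, $\psi^2$ and $\psi^3$ are NCP functions. They are differentiable away from the origin because $\psi$ is, and at the origin because $|\psi(\mathbf x)|\leqslant3\|\mathbf x\|$.

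Let $k\in\{2,3\}$, and suppose that $\psi(\mathbf y)^{k-1}>0$. Then $\mathbf y\neq\mathbf 0$, and

$$\nabla(\psi^k)(\mathbf y)=k\,\psi(\mathbf y)^{k-1}\nabla\psi(\mathbf y)$$

is a positive multiple of $\nabla\psi(\mathbf y)$. The function $\psi$ is convex, being a norm minus a linear function. Therefore

$$\nabla(\psi^k)(\mathbf y)^T(\mathbf x-\mathbf y)\geqslant0\quad\Longrightarrow\quad\psi(\mathbf y)\leqslant\psi(\mathbf x). \tag{3}$$

For $k=3$, this applies to every $\mathbf y\notin Z$, and cubing the last inequality gives (2) for $\psi^3$. For $k=2$, it applies to every $\mathbf y\notin Q\cup Z$. There $\psi(\mathbf y)>0$, so squaring gives (2) for $\psi^2$. Finally, each point of $Z$ is a global minimizer of $\psi^2$, so $\psi^2$ satisfies (2) at those points as well. □

**Theorem 4.1** *Let $S\subseteq\mathbb{R}^2$ be a set such that no differentiable NCP function is pseudoconvex at all points of $S$. Then $S$ meets both $Q$ and $Z$. The least possible size of such a set is two.*

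*Proof* By Lemma 4.1, $\psi^2$ is pseudoconvex at all points of any set that misses $Q$, and $\psi^3$ at all points of any set that misses $Z$. Hence $S$ meets both of these disjoint sets, and has at least two points. The proof of Theorem 3.1 shows that $\{\mathbf 0,\mathbf e\}$ has the stated property. □

## 5 Conclusions

The theorem of Miri and Effati follows from two facts about the boundary of the quadrant: it forces a zero gradient at its corner, and it meets every line through $(1,1)$. Each fact gives one inequality, and together they produce a forbidden zero. Measured by the number of points at which pseudoconvexity is used, this proof is minimal.
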